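# When Time-Varying Control Barrier Functions Need No Foreknowledge: A Dichotomy for Group-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decoupled designs of time-varying Control Barrier Functions (CBFs) do not use the future of a constraint, but they require a bound on its rate of change. This article asks whether it suffices to know that the constraint can be satisfied at all. We consider input-constrained group-affine systems on Lie groups whose full state must stay in a moving ball of small radius $\lambda$. For strongly accessible systems whose stable modes form an ideal, one linear test decides the question: the linearization must be stabilizable once the first Lie brackets of the input directions are added as inputs. If the test is passed, a single time-invariant CBF, moved by a causal filter, encodes every satisfiable constraint, up to constant factors in the radius and the input range. If it is failed, every causal controller needs a radius of order at least $\lambda^{2/3}$. This order is attained by a decoupled CBF for the chained-form car and the rolling ball. For controllable left-invariant driftless systems with at most four states, and any fixed input reserve, we determine the optimal order in all cases. It is $\lambda$, $\lambda^{2/3}$ or $\lambda^{1/2}$.

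**Index Terms**—Control Barrier Functions, Constrained Control, Time-Varying Systems, Systems on Lie Groups, Fundamental Limits.

## I. Introduction

A controller that must respect a time-varying state constraint rarely knows how the constraint will evolve. Control Barrier Functions (CBFs) [2] can handle such a constraint if time is treated as an additional state. The resulting function, however, is tied to one motion of the constraint, which has to be known in advance. Wiltz and Dimarogonas [1], building on [3], avoid this. They compute a time-invariant CBF $b$ once and move it by an equivariance $D$ of the dynamics:

$$B(t,x)=b\big(D(x;p(t))\big)+\lambda(t). \tag{1}$$

They show that $B$ is a CBF whenever $p$ and $\lambda$ obey a rate bound.

A rate bound is sufficient, but far from necessary. For an underactuated vehicle confined to a ball of radius $\lambda$, a bound that treats all directions alike admits only speeds of order at most $\lambda$. With foreknowledge, the same vehicle can follow a ball that moves at full speed near a drivable path. Can a decoupled CBF encode every constraint that is satisfiable with foreknowledge? If not, is the loss caused by the form (1), or by causality itself?

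We answer these questions for small full-state constraints and group-affine systems [4]. This class contains linear systems, the unicycle and the rate-controlled quadrotor. Let $A$ be the linearized drift, $\mathfrak u$ the space of input directions, and $\mathfrak u_2=\mathfrak u+[\mathfrak u,\mathfrak u]$.

1. If $(A,\mathfrak u_2)$ is stabilizable, one function $b$ serves all constraints that are satisfiable with a certain fixed fraction of the input range. It suffices to replace $p$ in (1) by the output of a causal filter and to enlarge the radius by a constant factor (Theorem 5).
2. Otherwise, under two structural assumptions, every causal controller needs a radius of at least $c\lambda^{2/3}$, whichever fraction is fixed (Theorem 8). This includes discontinuous, dynamic and time-varying controllers.
3. For left-invariant driftless systems, any fraction below one may be used. We show that $2/3$ is sharp, and we find the exact order for all such controllable systems with at most four states (Theorem 10 and Corollary 11).

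Tracking error bounds against references with prescribed dynamics are computed in [5], and the value of preview for safety is studied in [6] in discrete time. Approximating curves by oscillating inputs is classical [7]. It underlies practical [8] and exponential [9] stabilization of nonholonomic systems, and its cost for a known curve is analyzed in [10], [11]. Lizárraga [12] showed that many nonholonomic systems admit no single continuous controller that stabilizes all feasible trajectories. Our lower bound is quantitative and requires no regularity of the controller. Pursuit of an imprecisely observed point is treated in [13]. We are not aware of an earlier comparison of causal and noncausal satisfaction of hard moving constraints for this class of systems.

Several tools are borrowed. These are commutator loops [7], high-gain filtering [14], inputs with controllable linearization [15], and Samson's idea of making the error dynamics skew-symmetric [16]. Choosing a hidden path only after the pursuer has moved is the idea behind the hunter and rabbit problem [17].

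*Notation:* The Lie algebra $\mathfrak g$ carries an inner product with norm $|\cdot|$, and $\operatorname{ad}_zv=[z,v]$. The orthogonal projection onto $\mathfrak u$ is $\pi$, and $\pi^\perp=I-\pi$. The positive constants $c$, $C$ and those in $O(\cdot)$ may depend on the system and on fixed parameters, but never on radii, time, the motion or the controller. We write $\asymp$ for equality up to such constants. All radii are sufficiently small.

## II. Background

### A. Group-Affine Systems and Their Equivariances

Let $G$ be a connected matrix Lie group with Lie algebra $\mathfrak g$. We study

$$\dot x=f(x,u):=f_0(x)+xu,\qquad u\in\mathcal U, \tag{2}$$

where $\mathcal U$ is a compact convex neighborhood of $0$ in a subspace $\mathfrak u\subseteq\mathfrak g$. The drift is smooth and *group affine*:

$$f_0(xy)=f_0(x)y+xf_0(y)-xf_0(I)y.$$

An input set centered elsewhere is covered by moving its center into the drift.

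The *excess velocity* of a locally Lipschitz curve $p$ is $p^{-1}(\dot p-f_0(p))\in\mathfrak g$. A curve is a trajectory of (2) if its excess velocity lies in $\mathcal U$. It *coasts* if its excess velocity is zero.

For nearby states let $D(x;p):=\log(p^{-1}x)$. By the log-linear property [4, Thms. 1 and 2], there is a derivation $A$ of $\mathfrak g$ such that $z=D(x;p)$ obeys $\dot z=Az$ when both curves coast. If $x$ and $p$ have bounded excess velocities $u$ and $w$, the formula for the derivative of the logarithm then gives

$$\begin{aligned}\dot z&=Az+\psi(\operatorname{ad}_z)u-\psi(-\operatorname{ad}_z)w\\&=Az+u-w+\tfrac12[z,u+w]+O(|z|^2),\end{aligned} \tag{3}$$

where $\psi(s)=s/(1-e^{-s})$. The right-hand side does not depend on $p$. For left-invariant systems this expresses the equivariance used in [1]. In general it also covers time-dependent symmetries such as Galilean boosts.

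For $w=0$ we write (3) as $\dot z=F(z,u)$, with solution $\varphi(t;z,u)$. We also use

$$\psi(\operatorname{ad}_z)v-\psi(-\operatorname{ad}_z)v=[z,v],\qquad \log(\exp z\exp z')=z+z'+O(|z||z'|). \tag{4}$$

Let $\mathfrak s$ be the stable subspace of $A$, and set

$$\mathfrak u_2:=\mathfrak u+[\mathfrak u,\mathfrak u],\qquad \mathcal R:=\sum_{j\ge0}A^j\mathfrak u_2 .$$

The pair $(A,\mathfrak u_2)$ is *stabilizable* if $\mathcal R+\mathfrak s=\mathfrak g$. Equivalently, $A+H$ is Hurwitz for some linear map $H:\mathfrak g\to\mathfrak u_2$.

**Assumption 1.** No proper subspace of $\mathfrak g$ containing $\mathfrak u$ is invariant under $A$ and under all $\operatorname{ad}_u$, $u\in\mathfrak u$.

**Assumption 2.** The subspace $\mathfrak s$ is an ideal of $\mathfrak g$.

Assumption 1 is the strong accessibility rank condition. Assumption 2 holds if $G$ is abelian. It also holds unless $A$ has eigenvalues on both sides of the imaginary axis, because the eigenvalues of a derivation add under brackets. In particular, it holds for every left-invariant system on $SE(n)$ or on a compact or nilpotent group.

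### B. CBFs in the Dini Sense

As in [1], we use the Dini derivative $d\phi(x;v)=\liminf_{\varepsilon\downarrow0}(\phi(x+\varepsilon v)-\phi(x))/\varepsilon$ of a locally Lipschitz function, evaluated in any chart. A locally Lipschitz $B$ is a *time-varying CBF* if, for some extended class $\mathcal K$ function $\alpha$,

$$\sup_{u\in\mathcal U}dB(t,x;1,f(x,u))\ge-\alpha(B(t,x))$$

on a neighborhood of its *safe set* $\{B\ge0\}$.

**Definition 1 (Linearly Shiftable CBF).** A Lipschitz function $b$ on a neighborhood of $0\in\mathfrak g$ is a *linearly shiftable CBF* if there are $c_1,c_2,\gamma>0$ such that, for each $z$ in that neighborhood,

$$c_1|z|\le -b(z)\le c_2|z|,\qquad db(z;F(z,u))\ge-\gamma b(z)\quad\text{for some }u\in\tfrac12\mathcal U. \tag{5}$$

This is a shiftable CBF in the sense of [1], [3] whose class $\mathcal K$ function is linear. The admissible rate in [1] is then proportional to the radius. Half of the input range is kept for feedforward.

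We use the following weak monotonicity theorem [18, Ch. 4]. Since the velocity sets $F(z,\frac12\mathcal U)$ are compact, convex and Lipschitz in $z$, condition (5) yields, for every small $z$, an input with values in $\frac12\mathcal U$ such that

$$-b(\varphi(t;z,u))\le -e^{-\gamma t}b(z)\qquad\text{for all }t\ge0. \tag{6}$$

### C. Satisfiable Constraints

A *motion* is a locally Lipschitz curve $p:\mathbb R_{\ge0}\to G$. No bound is placed on its speed. It defines the constraint

$$x(t)\in\mathcal H_\lambda(p(t)),\qquad \mathcal H_\lambda(p):=\{p\exp z:\ |z|\le\lambda\}.$$

A different norm changes all radii by at most constant factors.

**Definition 2 (Causal Radius).** Let $\delta\in(0,1]$. A pair $(x_0,p)$ is *$(\lambda,\delta)$-satisfiable* if some trajectory $y$ with $y(0)=x_0$ and inputs in $\delta\mathcal U$ satisfies $y(t)\in\mathcal H_\lambda(p(t))$ for all $t\geq0$. We call $y$ a *witness*.

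A *causal controller* assigns to each such pair a measurable input with values in $\mathcal U$, whose restriction to $[0,t]$ depends only on $x_0$ and $p|_{[0,t]}$. The *causal radius* $\mu_\delta(\lambda)$ is the infimum of all $\mu$ for which one causal controller achieves $x(t)\in\mathcal H_\mu(p(t))$ for all such pairs and all $t\ge0$.

The witness may depend on the entire future of $p$, and the controller never sees it. Since $x_0$ may lie on the boundary of the constraint, $\mu_\delta(\lambda)\ge\lambda$.

*Remark 1.* One may also read $y$ as a leading vehicle and $p$ as a measurement of its state with error at most $\lambda$. Up to constants, $\mu_\delta(\lambda)$ is then the best tracking error that a follower can guarantee.

### D. Auxiliary Result on Maneuvers

An *$N$-maneuver* is an input on a finite interval with at most $N$ constant pieces. At distance $s$ from the origin, the directions in $\mathfrak u_2$ can be used as inputs of size $O(s)$.

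**Lemma 1.** Let $\delta\in(0,1]$ and $K>0$. There are $N$ and $L$ with the following property. For all small $s>0$, all $T\in[Ls,2Ls]$, $|z_0|\le s$, and $k\in\mathfrak u_2$ with $|k|\le Ks$, some $N$-maneuver $u:[0,T]\to\delta\mathcal U$ yields $\varphi(t;z_0,u)=O(s)$ on $[0,T]$ and

$$\varphi(T;z_0,u)=z_0+T(Az_0+k)+O(s^3).$$

*Proof.* Choose a basis $(X_i)$ of $\mathfrak u$ with $\pm2X_i\in\delta\mathcal U$. Write $k=k_0+\sum_{i\ne j}k_{ij}[X_i,X_j]$ with $k_0\in\mathfrak u$ and $k_{ij}\ge0$, all of size at most $CKs$. For each pair $(i,j)$ in turn, apply

$$X_i,\ X_j,\ -X_i,\ -X_j,\ -X_i,\ -X_j,\ X_i,\ X_j,$$

each for the time $(Tk_{ij}/2)^{1/2}$. This takes at most $C\sqrt{LK}\,s$, which is at most $T$ if $L$ is large. Extend this input by zero, call it $v$, and let $U(t)=\int_0^tv$.

For each pair, $U$ traces a parallelogram and then its reflection in the origin. Hence

$$U(T)=0,\qquad\int_0^TU\,dt=0,\qquad\frac12\int_0^T[U,v]\,dt=T(k-k_0).$$

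The input $u=v+k_0$ lies in $\delta\mathcal U$. By (3), $\varphi(t;z_0,u)=z_0+U(t)+O(s^2)$. Inserting this into the right-hand side of (3) and integrating gives the claim. ∎

## III. Main Results

Our central result is the following dichotomy.

**Theorem 2.** Under Assumptions 1 and 2, the following are equivalent.

(i) The pair $(A,\mathfrak u_2)$ is stabilizable.

(ii) A linearly shiftable CBF exists.

(iii) $\mu_\delta(\lambda)=O(\lambda)$ for some $\delta\in(0,1]$.

(iv) $\liminf_{\lambda\downarrow0}\lambda^{-2/3}\mu_\delta(\lambda)=0$ for some $\delta\in(0,1]$.

The implications (i)⇒(ii) and (ii)⇒(iii) are Proposition 3 and Theorem 5, which need neither assumption. The implication (iii)⇒(iv) is immediate, and (iv)⇒(i) is Theorem 8.

### A. The Time-Invariant CBF

**Proposition 3.** If $(A,\mathfrak u_2)$ is stabilizable, a linearly shiftable CBF exists.

*Proof.* Choose $H:\mathfrak g\to\mathfrak u_2$, a number $\gamma>0$, and an inner product with norm $\|\cdot\|$ such that $\langle z,(A+H)z\rangle\le-2\gamma\|z\|^2$. Apply Lemma 1 with $\delta=\frac12$, $s=|z|$, $k=Hz$ and $T=L|z|$. For small $z\ne0$, it gives an $N$-maneuver with

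$$e^{\gamma T}\|\varphi(T;z,u)\|\le(1-\gamma T)\|z\|+O(|z|^3)<\|z\|. \tag{7}$$

Fix $c_0>0$ with $c_0L|z|<\|z\|$ for all $z\neq0$. Fix $T_0\le1/\gamma$ so small that solutions starting near $0$ stay in the chart of the logarithm until time $T_0$. Define

$$V(z):=\min_{T,u}\ \max\big\{e^{\gamma T}\|\varphi(T;z,u)\|,\ c_0T\big\}, \tag{8}$$

where $0\le T\le T_0$ and $u:[0,T]\to\frac12\mathcal U$ is an $N$-maneuver.

The durations and values of the pieces range over a compact set. So the minimum is attained, and $V$ is Lipschitz. Taking $T=0$ gives $V(z)\le\|z\|$. Conversely, $|z|\le|\varphi(T;z,u)|+CT$ gives $|z|\le CV(z)$.

Let $z\ne0$ be small. By (7), $V(z)<\|z\|$, so a minimizer $(T,u)$ has $T>0$. After a short time $\varepsilon$, the rest of this maneuver is a candidate in (8). Since $T\le1/\gamma$, we have $T-\varepsilon\le e^{-\gamma\varepsilon}T$, and therefore

$$V(\varphi(\varepsilon;z,u))\le e^{-\gamma\varepsilon}V(z).$$

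The input is initially constant and $V$ is Lipschitz. Thus $b=-V$ satisfies (5) with the first value of $u$. At $z=0$, take $u=0$. ∎

### B. Time-Variations from a Causal Filter

A satisfiable motion can oscillate arbitrarily fast around its witness, so it cannot be inserted into (1) directly. We replace it by the solution $q$ of

$$\dot q=f_0(q)+qw,\qquad w=\frac{k_1}{\lambda}\,\pi\hat z+k_2\,\pi^\perp\hat z,\qquad \hat z=D(p;q),\qquad q(0)=x_0. \tag{9}$$

In this subsection the radius may be a positive $C^1$ function of time, with satisfiability defined as before.

**Lemma 4.** Let $0<\delta<\delta'\le1$. There are $k_1,k_2,\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$, $\dot\lambda\ge-\lambda$, and $(x_0,p)$ is $(\lambda,\delta)$-satisfiable with witness $y$, then $q$ exists for all $t\geq0$ and

$$D(y;q)=O(\lambda),\qquad D(p;q)=O(\lambda),\qquad \pi w\in\delta'\mathcal U,\qquad \pi^\perp w=O(\lambda).$$

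*Proof.* Let $|\cdot|_{\mathcal U}$ be the gauge of $\mathcal U$, and choose $\ell$ with $|\pi z|_{\mathcal U}\le\ell|z|$ for all $z$. Put

$$\varepsilon=(\delta'-\delta)/3,\qquad k_1=\varepsilon/(2\ell),\qquad R=(\delta+2\varepsilon)/k_1.$$

We claim that $z=D(y;q)$, which starts at $0$, satisfies

$$|\pi z|_{\mathcal U}\le R\lambda,\qquad|\pi^\perp z|\le3\lambda. \tag{10}$$

Suppose (10) holds with doubled right-hand sides, and let $k_2\lambda_0\le1$. Then $|z-\hat z|\le2\lambda$ by (4). By (3), $\dot z=v-w+O(\lambda)$, where $v\in\delta\mathcal U$ is the input of $y$ and the constant is independent of $k_2$. Hence, almost everywhere,

$$\frac{d}{dt}|\pi z|_{\mathcal U}\le\delta+\varepsilon-\frac{k_1}{\lambda}|\pi z|_{\mathcal U}+C\lambda,\qquad \frac{d}{dt}|\pi^\perp z|\le-k_2\big(|\pi^\perp z|-2\lambda\big)+C\lambda .$$

Choose $k_2>C+3$, and then $\lambda_0$ small. If $|\pi z|_{\mathcal U}\ge R\lambda$, the first derivative is at most $-\varepsilon+C\lambda<R\dot\lambda$. If $|\pi^\perp z|\ge3\lambda$, the second is less than $3\dot\lambda$. So (10) is never violated.

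Finally, $|\pi w|_{\mathcal U}\le k_1R+\varepsilon=\delta'$, and the other bounds follow directly from (10). ∎

The filter thus turns satisfiability into a rate bound. The filtered motion may be fast along the input directions, but it is slow in all others.

**Theorem 5.** Let $b$ be a linearly shiftable CBF. There are $\delta,\kappa,\nu,\lambda_0>0$ and gains in (9) with the following property. If $\lambda\le\lambda_0$, $\dot\lambda\ge-\nu\lambda$, and $(x_0,p)$ is $(\lambda,\delta)$-satisfiable, then

$$B(t,x):=b\big(D(x;q(t))\big)+\kappa\lambda(t) \tag{11}$$

is a time-varying CBF, and

$$\mathcal H_{\lambda(t)}(p(t))\subseteq\{x:\ B(t,x)\ge0\}\subseteq\mathcal H_{C\lambda(t)}(p(t)).$$

Moreover, $\mu_\delta(\lambda)=O(\lambda)$.

*Proof.* Let $V=-b$, with Lipschitz constant $\ell_b$. Apply Lemma 4 with $\delta=\delta'/2$, where $\delta'\le\frac12$ is chosen below. Use inputs $u=u'+\pi w$ with $u'\in\frac12\mathcal U$, so that $u\in\mathcal U$. By (3) and (4), $z=D(x;q)$ obeys

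$$\dot z=F(z,u')+d,\qquad d=[z,\pi w]-\psi(-\operatorname{ad}_z)\pi^\perp w. \tag{12}$$

Here $|d|\le C_1\delta'V(z)+C_2\lambda$, and $C_1$ is independent of $\delta'$. With $u'$ from (5),

$$dB\ge\gamma V-\ell_b(C_1\delta'V+C_2\lambda)-\kappa\nu\lambda .$$

Choose $\delta'$ with $\ell_bC_1\delta'\le\gamma/2$, set $\nu=\min\{1,\gamma/4\}$, and take $\kappa\ge4\ell_bC_2/\gamma$. Then $dB\ge-\frac\gamma2B$. For $\kappa$ large, both inclusions follow from (4), (5) and $D(p;q)=O(\lambda)$.

It remains to give a causal controller for constant $\lambda$. At each integer time $j$, select an input $u'$ satisfying (6) for the state $z(j)$. Apply $u=u'+\pi w$ on $[j,j+1)$. By (12) and Gronwall's inequality, on this interval,

$$|z(t)-\varphi(t-j;z(j),u')|\le C_3\big(\delta'V(z(j))+C_2\lambda\big),$$

with $C_3$ independent of $\delta'$. Therefore

$$V(z(j+1))\le(e^{-\gamma}+\ell_bC_3\delta')\,V(z(j))+O(\lambda).$$

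We may also require of $\delta'$ that the factor in parentheses is less than one. Since $z(0)=0$, it follows that $z(t)=O(\lambda)$ for all $t$. Hence $D(x;p)=O(\lambda)$. ∎

### C. The Obstruction

Throughout this subsection, fix $\delta\in(0,1]$ and a causal controller that achieves a radius $\mu\ge\lambda$. For lower bounds we may assume that $\mu$ is small. By (4), the closed-loop trajectory satisfies $|D(x;y)|\le3\mu$ for every witness $y$.

The first lemma shows that, after a change of coordinates, the controller acts only at second order outside $\mathfrak u_2$. Define

$$\zeta(z):=z-\tfrac12[z,\pi z].$$

**Lemma 6.** Let $x$ and $y$ be trajectories with inputs $u$ and $v$, and let $z=D(x;y)=O(\mu)$. For every real or complex covector $\xi$ that vanishes on $\mathfrak u_2$,

$$\frac{d}{dt}\,\xi\zeta=\xi A\zeta+\xi[z,v]+O(\mu^2). \tag{13}$$

*Proof.* By (3), both $\dot z$ and $\pi\dot z$ equal $u-v+O(\mu)$. Hence

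$$\frac d{dt}[z,\pi z]=[u-v,\pi z]+[z,u-v]+O(\mu^2).$$

Subtract half of this from (3). The covector $\xi$ annihilates $u-v$ and $[u-v,\pi z]$, and $Az=A\zeta+O(\mu^2)$. ∎

The second lemma uses two witnesses that the controller cannot tell apart.

**Lemma 7.** Let Assumption 1 hold. Let $u_0\in\delta\mathcal U$ and $a>1$, and let $\chi$ be a smooth real or complex function near $0\in\mathfrak g$ with nonzero differential at $0$. Suppose that

$$\chi\big(D(x(0);y(0))\big)=O(\rho^a)$$

whenever $y$ is a trajectory with constant input $u_0$ and $x$ is a trajectory with $x(t)\in\mathcal H_\rho(y(t))$ for all $t\ge0$. Then $\mu_\delta(\lambda)\ge c\lambda^{1/a}$.

*Proof.* For a piecewise constant input $v:[0,T]\to\frac\delta2\mathcal U$, the linearization of (3) is

$$\dot z=(A-\operatorname{ad}_{v})z+v',\qquad v'\in\mathfrak u. \tag{14}$$

Choose $T$ and $v$ so that the subspace $\mathcal M$ reachable from $0$ at time $T$ has maximal dimension. We show that $\mathcal M=\mathfrak g$.

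Append further values $v_1,\dots,v_n$ for times $t_1,\dots,t_n>0$, and put $A_i=A-\operatorname{ad}_{v_i}$. The new reachable subspace contains $e^{t_nA_n}\cdots e^{t_1A_1}\mathcal M$, and by maximality equals it. It also contains $\mathfrak u$, as short pulses at the final time show. Thus

$$e^{-t_1A_1}\cdots e^{-t_nA_n}\mathfrak u\subseteq\mathcal M.$$

Differentiating at $t_1=\dots=t_n=0$ gives $A_1\cdots A_n\mathfrak u\subseteq\mathcal M$ for all $n\geq0$. By Assumption 1, these subspaces span $\mathfrak g$.

Pick $Z$ with $\chi'(0)Z\ne0$, and a bounded $v'$ that steers (14) from $0$ to $Z$. Let $y_0$ and $y_1$ start at $x_0$, with inputs $v$ and $v+\varepsilon v'$ until time $T$, and $u_0$ afterwards. Then $n:=D(y_1;y_0)$ is $O(\varepsilon)$ on $[0,T+1]$, and $n(T)=\varepsilon Z+O(\varepsilon^2)$. Take $\varepsilon=c\lambda$, so that $|n|\le\lambda$ on this interval.

Define $p_0=y_0$. Let $p_1$ equal $y_0$ until $T$, equal $y_0\exp((t-T)n)$ on $[T,T+1]$, and equal $y_1$ afterwards. Then $y_i$ is a witness for $p_i$.

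The two motions agree until $T$, so they produce the same state $x(T)$. For $z_i=D(x(T);y_i(T))$, the hypothesis with $\rho=3\mu$ gives $\chi(z_i)=O(\mu^a)$. On the other hand, (4) gives $z_1=z_0-\varepsilon Z+O(\varepsilon\mu)$, and so

$$\chi(z_0)-\chi(z_1)=\varepsilon\chi'(0)Z+O(\varepsilon\mu).$$

Hence $\lambda=O(\mu^a)$. ∎

**Theorem 8.** Let Assumptions 1 and 2 hold, and suppose $(A,\mathfrak u_2)$ is not stabilizable. Then for every $\delta\in(0,1]$ there is $c>0$ such that $\mu_\delta(\lambda)\ge c\lambda^{2/3}$ for all small $\lambda$.

*Proof.* The subspace $\mathcal S=\mathcal R+\mathfrak s$ is proper and $A$-invariant. Consider the map $\xi\mapsto\xi A$ on the complex covectors that vanish on $\mathcal S$. Its eigenvalues have nonnegative real part. There are three cases.

*Case 1: some eigenvalue $\sigma$ has positive real part.* Let $\xi A=\sigma\xi$. Suppose $x$ stays within $\rho$ of a coasting trajectory forever. By Lemma 6, $\frac d{dt}\xi\zeta=\sigma\xi\zeta+O(\rho^2)$. Since $\xi\zeta$ is bounded, its initial value is $O(\rho^2)$. Lemma 7 with $u_0=0$ and $\chi=\xi\zeta$ gives the stronger bound $c\lambda^{1/2}$.

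*Case 2: some imaginary eigenvalue $\sigma$ has a nontrivial Jordan block.* Let $\xi A=\sigma\xi$ and $\xi'A=\sigma\xi'+\xi$, with $\xi\neq0$. For $x$ as in Case 1, the functions $J=e^{-\sigma t}\xi\zeta$ and $J'=e^{-\sigma t}\xi'\zeta$ satisfy

$$\dot J=O(\rho^2),\qquad \dot J'=J+O(\rho^2),\qquad J'=O(\rho).$$

Thus $tJ(0)=O(\rho+\rho^2t^2)$ for $t\ge1$. Taking $t=\rho^{-1/2}$ gives $J(0)=O(\rho^{3/2})$, and Lemma 7 applies with $a=3/2$.

*Case 3: the map is diagonalizable with imaginary eigenvalues.* We construct a motion that makes a small error accumulate.

If $[\mathfrak u,\mathcal R]$ were contained in $\mathcal S$, Assumption 2 would make $\mathcal S$ invariant under all $\operatorname{ad}_u$, contradicting Assumption 1. Since the eigenvectors span the annihilator of $\mathcal S$, we can therefore find, after scaling, $\xi$, $X$ and $Y$ with

$$\xi|_{\mathcal S}=0,\qquad \xi A=i\omega\xi,\qquad \pm X\in\delta\mathcal U,\qquad Y\in\mathcal R,\qquad \xi[X,Y]=1.$$

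*Step 1: creating a small offset.* For each sign $\theta\in\{\pm1\}$ and small $\varepsilon$, there is an input $u_\theta:[0,1]\to\delta\mathcal U$ with

$$\varphi(t;0,u_\theta)=O(\varepsilon),\qquad n_\theta:=\varphi(1;0,u_\theta)=\theta\varepsilon Y+O(\varepsilon^2). \tag{15}$$

Indeed, since $Y\in\mathcal R$, some smooth $k:[0,1]\to\mathfrak u_2$ steers $\dot\eta=A\eta+k$ from $0$ to $Y$. Put $s=\varepsilon(1+\max|\eta|)$ and $K=\max|k|$. Divide $[0,1]$ into $\lfloor1/(Ls)\rfloor$ equal intervals. On the interval starting at $t_j$, apply Lemma 1 with the vector $\theta\varepsilon k(t_j)$.

This reproduces Euler's scheme for $\theta\varepsilon\eta$ with local error $O(\varepsilon^3)$. The global error is therefore $O(\varepsilon^2)$, which also keeps the state at each $t_j$ within the required distance $s$. This proves (15). Fix $\varepsilon=c\lambda$ so that $|\varphi|\le\lambda$ in (15).

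*Step 2: the motion.* Choose $P\ge2$ with $e^{i\omega P}=1$. Set $\tau=\sqrt\mu$ and $t_*=P-\tau$. One cycle starts with $p(0)=y(0)$ and depends on a sign $\theta$.

- On $[0,t_*]$, the center $p$ coasts. The witness $y$ coasts until $t_*-1$ and then applies $u_\theta$.
- On $[t_*,P]$, the witness applies $\theta X$, and $p=y\exp\!\big(-\frac{P-t}{\tau}n_\theta\big)$.

The cycle ends with $p(P)=y(P)$. Hence every sequence of signs defines a $(\lambda,\delta)$-satisfiable pair. Up to time $t_*$ of a cycle, the motion does not depend on the sign of that cycle or of later ones.

*Step 3: the gain per cycle.* Let $z=D(x;p)$ before $t_*$ and $z=D(x;y)$ after $t_*$, and put $J=e^{-i\omega t}\xi\zeta(z)$. Before $t_*$, (13) gives $\dot J=O(\mu^2)$.

At $t_*$, by (4), $z$ jumps from a value $z_-$ to $z_+=z_--\theta\varepsilon Y+O(\mu^2)$. Since $\xi Y=0$, the jump of $J$ is $O(\mu^2)$.

After $t_*$, (3) shows that $z(t)\in z_++\mathfrak u+O(\mu\tau)$. Since $\xi$ vanishes on $[\mathfrak u,X]$,

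$$\xi[z,\theta X]=\theta\,\xi[z_-,X]+\varepsilon+O(\mu\tau).$$

On this interval $e^{-i\omega t}=1+O(\tau)$. Integrating (13) and using $\tau^2=\mu$, we obtain

$$J(P)-J(0)=\tau\big(\varepsilon+\theta\,\xi[z_-,X]\big)+O(\mu^2).$$

By causality, $z_-$ depends only on the signs of earlier cycles. We may thus choose the signs recursively so that $\theta\operatorname{Re}\xi[z_-,X]\ge0$ in every cycle. Then $\operatorname{Re}\xi\zeta$ increases by at least $\varepsilon\sqrt\mu-C\mu^2$ per cycle. It remains bounded, so $\varepsilon\sqrt\mu\le C\mu^2$. Hence $\lambda=O(\mu^{3/2})$. ∎

This completes the proof of Theorem 2.

*Remark 2.* Since $\delta$ is arbitrary in Theorem 8, giving the controller any fixed multiple of the witness's input range affects only the constant.

### D. Attaining the Lower Bound

In this subsection $f_0=0$ and Assumption 1 holds. Assumption 2 is then automatic. Put $\mathfrak u_1=\mathfrak u$ and $\mathfrak u_{j+1}=\mathfrak u_j+[\mathfrak u,\mathfrak u_j]$, so that $[\mathfrak u_i,\mathfrak u_j]\subseteq\mathfrak u_{i+j}$. The *step* $r$ is the least index with $\mathfrak u_r=\mathfrak g$. Let $\pi_1=\pi$, and let $\pi_j$ be the orthogonal projection onto the complement of $\mathfrak u_{j-1}$ in $\mathfrak u_j$.

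We use the ball–box theorem in the form given by its proof through commutators of flows [19], [20, Ch. 2]. There are $N_0$ and $C_0$ such that, for small $s$, every $\exp z$ with $|\pi_jz|\le s^j$ for all $j$ is reached from $I$ by an $N_0$-maneuver with values in $\mathcal U$ and duration at most $C_0s$.

**Proposition 9.** Let $\delta'\in(0,1)$. There is $\eta\in(0,1]$ such that, for each small $h>0$, some locally Lipschitz $b_h:G\to\mathbb R$ has the following property. Let $q$ be a $C^1$ motion with excess velocity in

$$\mathcal W_h:=\{w:\ \pi_1w\in\delta'\mathcal U,\ \ |\pi_jw|\le\eta h^{j-1}\text{ for }j\ge2\}.$$

Then $b_h(q(t)^{-1}x)$ is a time-varying CBF whose safe set contains $q(t)$ and lies in $\mathcal H_{Ch}(q(t))$. Moreover, if $x_0=q(0)$, an input that depends causally on $q$ keeps $x$ in $\mathcal H_{Ch}(q)$.

*Proof.* Let $S(g)$ be the least time in which a curve with excess velocity in $\mathcal W_h$ moves from $I$ to $g$. Since $\mathcal W_h$ is a compact convex neighborhood of $0$ in $\mathfrak g$, this time is attained, $S$ is locally Lipschitz, and $S(gg')\le S(g)+S(g')$.

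Fix $\beta\in(\delta',1)$. We claim that, for suitable $\eta$ and $N$ independent of $h$, every $g$ with $S(g)\le h$ is reached from $I$ by an $N$-maneuver of duration less than $\beta h$.

Let $g(t)$, $t\in[0,h]$, lead from $I$ to $g$ with excess velocity $w\in\mathcal W_h$. Let $v$ be obtained by averaging $\pi w$ over $M$ equal subintervals, and let $g_0$ be the trajectory from $I$ with input $v$. The norm $\|z\|_h=\max_jh^{-j}|\pi_jz|$ satisfies

$$\|[z,z']\|_h\le C\|z\|_h\|z'\|_h,\qquad \|w\|_h+\|v\|_h\le \frac Ch,\qquad\Big\|\int_0^t(w-v)\Big\|_h\le\eta+\frac CM .$$

By (3), $z=D(g;g_0)$ satisfies $\|\dot z-(w-v)\|_h\le C\|z\|_h/h$ while $\|z\|_h$ is small. Gronwall's inequality gives $\|z(h)\|_h\le\varepsilon:=C(\eta+1/M)$.

Now $g=g_0(h)\exp z(h)$. The first factor is reached in time $\delta'h$ by speeding up $v$. By the ball–box theorem, the second is reached in time at most $C_0\varepsilon^{1/r}h$. The claim follows for small $\eta$ and large $M$, with $N=M+N_0$.

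For the controller, wait during $[0,h]$. During $[jh,(j+1)h]$, steer from $q((j-1)h)$ to $q(jh)$ and wait there. This keeps $x$ within $O(h)$ of $q$.

For the CBF, define

$$\Phi(x,q):=\min_{T,u}\big\{T+\beta S\big(x_u(T)^{-1}q\big)\big\},$$

where $x_u$ starts at $x$ and follows an $N$-maneuver of duration $T\in[0,h]$. This function is locally Lipschitz and depends only on $q^{-1}x$. Put $B=b_h(q^{-1}x):=2h-\Phi(x,q)$. Its safe set has the stated properties.

The motion of $q$ raises $\Phi$ at rate at most $\beta$, so $u=0$ gives $dB\ge-\beta$. If $B\le h$, then $S(x^{-1}q)\ge h$. The claim, applied to the first $h$ time units of an optimal curve, then shows that $T=0$ is not a minimizer. The first input value of a minimizer lowers $\Phi$ at rate at least one, so $dB\ge1-\beta$. Together these give $dB\ge-B/h$ wherever $B\ge-(1-\beta)h$. ∎

**Theorem 10.** Let $f_0=0$, let Assumption 1 hold, and let $\delta\in(0,1)$.

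(a) If $r\le2$, then $\mu_\delta(\lambda)\asymp\lambda$. If $r\ge3$, then $c\lambda^{2/3}\le\mu_\delta(\lambda)\le C\lambda^{1/(r-1)}$.

(b) If $r=3$ and, for some inner product,

$$\langle z,[z,u]\rangle=0\qquad\text{for all }u\in\mathfrak u,\ z\perp\mathfrak u_2, \tag{16}$$

then $\mu_\delta(\lambda)\asymp\lambda^{2/3}$.

Each upper bound is also achieved by the safe set of a CBF $b_h(q(t)^{-1}x)$, where $q$ depends causally on $p$.

*Proof.* For $r\ge3$, the lower bounds are Theorem 8. Fix $\delta<\delta''<\delta'<1$, and let $q_0$ be the filter of Lemma 4 for the pair $\delta<\delta''$. Let $\bar v\in\delta''\mathcal U$ be the component in $\mathfrak u$ of its excess velocity.

(a) The excess velocity of $q_0$ lies in $\mathcal W_h$ for $h=C\lambda^{1/\max\{1,r-1\}}$. Apply Proposition 9.

(b) We may work with the inner product in (16). We add a second filter that needs a smaller rate outside $\mathfrak u_2$.

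Let $y$ be a witness with input $v$, and let $a=\pi D(y;q_0)$. By Lemma 4 and (3), $a=O(\lambda)$ and $\dot a=v-\bar v+O(\lambda)$. The curve $\tilde y=y\exp(-a)$ starts at $x_0$ and stays within $O(\lambda)$ of $p$. Its excess velocity is

$$v-\dot a+[a,v]-\tfrac12[a,\dot a]+O(\lambda^2)=\bar v+d+O(\lambda^2),$$

where $d\in\mathfrak u_2$ and $d=O(\lambda)$.

Let $\Pi=\pi_1+\pi_2$. Write $\langle z,[z,u]\rangle=\langle z,Q(u)z\rangle$ with $Q(u)$ symmetric, and set $E(u)=\Pi Q(u)(2I-\Pi)$. The map $E(u)$ takes values in $\mathfrak u_2$, and (16) implies

$$\langle z,[z,u]\rangle=\langle z,E(u)z\rangle\qquad\text{for all }z\in\mathfrak g. \tag{17}$$

With $\rho=\lambda^{2/3}$ and $\hat z=D(p;q)$, define

$$\dot q=q(\bar v+k),\qquad k=E(\bar v)\hat z+\Pi\hat z+k_3\rho\,\hat z,\qquad q(0)=x_0 .$$

Let $z=D(\tilde y;q)$, so that $z(0)=0$ and $\hat z=z+O(\lambda)$. While $|z|\le2\rho$ and $k_3\rho\le1$, equations (3) and (4) give

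$$\dot z=[z,\bar v]+d-k+O(\rho^2),$$

with a constant independent of $k_3$. Since $d$ and the range of $E$ lie in $\mathfrak u_2$, (17) yields

$$\frac12\frac d{dt}|z|^2\le C\lambda|\Pi z|-|\Pi z|^2-k_3\rho|z|\big(|z|-C\lambda\big)+C\rho^3 .$$

The first two terms sum to at most $C^2\lambda^2/4=C^2\rho^3/4$. For large $k_3$ and small $\lambda$, the derivative is therefore negative when $\rho\le|z|\le2\rho$. Hence $|z|\le\rho$ at all times.

Consequently $D(p;q)=O(\rho)$, $\Pi k=O(\rho)$ and $\pi_3k=O(\rho^2)$. So the excess velocity of $q$ lies in $\mathcal W_h$ for $h=C\rho$, and Proposition 9 applies. ∎

**Corollary 11.** In the setting of Theorem 10, let $\mathfrak u_2$ have codimension one. If some $u\in\mathfrak u$ satisfies $[u,\mathfrak u_2]\subseteq\mathfrak u_2$ and $[u,\mathfrak g]\not\subseteq\mathfrak u_2$, then $\mu_\delta(\lambda)\asymp\lambda^{1/2}$. Otherwise $\mu_\delta(\lambda)\asymp\lambda^{2/3}$. Together with Theorem 10(a), this determines the order of $\mu_\delta$ whenever $\dim G\le4$.

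*Proof.* Here $r=3$. Let $\xi$ span the annihilator of $\mathfrak u_2$.

In the first case, $\xi[z,u]=\sigma\xi z$ for some $\sigma\ne0$. Scale $u$ so that $u\in\delta\mathcal U$ and $\sigma>0$. Argue as in Case 1 of Theorem 8, with $v=u$ in (13) and $u_0=u$ in Lemma 7. This gives the lower bound $c\lambda^{1/2}$, which Theorem 10(a) matches.

In the second case, fix $Z\notin\mathfrak u_2$. The functional $u\mapsto\xi[u,Z]$ on $\mathfrak u$ vanishes on the common kernel of the functionals $u\mapsto\xi[u,Y]$, $Y\in\mathfrak u_2$. It therefore equals one of them, so $[\mathfrak u,Z-Y]\subseteq\mathfrak u_2$ for some $Y\in\mathfrak u_2$. Any inner product with $Z-Y\perp\mathfrak u_2$ satisfies (16).

Finally, if $\mathfrak u_2\neq\mathfrak g$, Assumption 1 forces $\dim\mathfrak u_2\ge3$. For $\dim G\le4$ the codimension is thus at most one. ∎

### E. Decoupled Design

The design starts with the stabilizability test for $(A,\mathfrak u_2)$. If the test is passed, compute a linearly shiftable CBF once, for instance by (8). This step involves neither the motion nor the radius of the constraint. Online, run the filter (9) and use the CBF (11). A constraint of small radius $\mu$ is then encoded whenever it is $(\mu/C,\delta)$-satisfiable.

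If the test is failed and Assumptions 1 and 2 hold, no causal design can offer such a guarantee. For driftless systems, Theorem 10 gives the margin that suffices instead.

## IV. Examples

### A. Systems That Pass the Test

The single and double integrators of [1] are controllable linear systems. For the unicycle on $SE(2)$, the bracket of turning and driving is the sideways direction, so $\mathfrak u_2=\mathfrak g$. This includes the input box with positive minimum speed used in [1].

The quadrotor with body rates and thrust as inputs is group affine on $SE_2(3)$ [4]. Brackets of the rotations with the thrust supply all velocity directions, and $A$ maps these onto the position directions. Hence $\mathcal R=\mathfrak g$, and Theorem 5 applies.

### B. Dependence on the Drift

Consider a vehicle on $SE(2)$ with fixed unit speed whose only input is the turn rate $\omega_0+u$. In the basis $E_x,E_y,E_\theta$, we have $\mathfrak u_2=\mathbb RE_\theta$, $AE_\theta=E_y$ and $AE_y=\omega_0E_x$. Both assumptions hold. The test is passed around a steady turn. Around straight motion it fails, and $\mu_\delta(\lambda)\ge c\lambda^{2/3}$.

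The chained form of the car with steering-rate input [21] is

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2u_1,\qquad\dot x_4=x_3u_1 .$$

It is left invariant on the Engel group, whose nonzero brackets are $[X_1,X_2]=X_3$ and $[X_1,X_3]=X_4$. Around a nonzero cruising speed, $A$ maps $X_3$ to a nonzero multiple of $X_4$, so the test is passed. Around standstill, (16) holds because $X_4$ is central. Thus $\mu_\delta(\lambda)\asymp\lambda^{2/3}$ for every $\delta<1$.

### C. Further Exact Orders

The ball rolling on a plane without slipping or twisting is a driftless system of step three on $\mathbb R^2\times SO(3)$. An Ad-invariant inner product satisfies (16). Again $\mu_\delta(\lambda)\asymp\lambda^{2/3}$ for $\delta<1$.

The general upper bound in Theorem 10(a) is also attained. For $m\ge2$, consider

$$\dot a=u_1,\qquad\dot s=e^au_2,\qquad\dot y_j=e^as^ju_3,\quad j=0,\dots,m .$$

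These vector fields generate a solvable Lie algebra of dimension $m+3$. They are left invariant for a group structure on $\mathbb R^{m+3}$, and the step is $m+1$.

A trajectory that stays within $\rho$ of the trajectory $(-ct,0,\dots,0)$ has $e^a=O(e^{-ct})$, $s=O(\rho)$ and $y_m\to0$. Integrating the equation for $y_m$ gives $y_m(0)=O(\rho^m)$. Lemma 7 and Theorem 10(a) therefore yield $\mu_\delta(\lambda)\asymp\lambda^{1/m}$ for $\delta<1$.

## V. Conclusion

For small full-state constraints on group-affine systems satisfying Assumptions 1 and 2, foreknowledge is worth either a constant factor or at least a factor of order $\lambda^{-1/3}$ in the radius. A linear test tells which. Whenever any causal controller achieves the constant factor, a decoupled CBF does so too, possibly for a smaller fraction of the input range.

We have not treated constraints on only part of the state, or the necessity of the test when Assumption 2 fails. We have also not determined the largest admissible $\delta$ for systems with drift. The exact order for chained forms with five or more states remains open.

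## References

[1] A. Wiltz and D. V. Dimarogonas, "Decoupled design of time-varying control barrier functions via equivariances," arXiv:2512.08607, 2025.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] A. Wiltz and D. V. Dimarogonas, "From time-invariant to uniformly time-varying control barrier functions: A constructive approach," in *Proc. IEEE CDC*, 2024.

[4] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] S. L. Herbert *et al.*, "FaSTrack: A modular framework for fast and guaranteed safe motion planning," in *Proc. IEEE CDC*, 2017.

[6] Z. Liu and N. Ozay, "On the value of preview information for safety control," in *Proc. ACC*, 2021.

[7] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," in *Proc. IEEE CDC*, 1991.

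[8] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: The transverse function approach," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[9] A. Zuyev, "Exponential stabilization of nonholonomic systems by means of oscillating controls," *SIAM J. Control Optim.*, vol. 54, 2016.

[10] F. Jean, "Complexity of nonholonomic motion planning," *Int. J. Control*, vol. 74, 2001.

[11] M. Motta and D. Prandi, "Asymptotics of motion planning complexity for control-affine systems," arXiv:2511.17130, 2025.

[12] D. A. Lizárraga, "Obstructions to the existence of universal stabilizers for smooth control systems," *Math. Control Signals Syst.*, vol. 16, 2004.

[13] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.

[14] H. K. Khalil and L. Praly, "High-gain observers in nonlinear feedback control," *Int. J. Robust Nonlinear Control*, vol. 24, 2014.

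[15] E. D. Sontag, "Universal nonsingular controls," *Syst. Control Lett.*, vol. 19, 1992.

[16] C. Samson, "Control of chained systems: Application to path following and time-varying point-stabilization of mobile robots," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[17] 58th International Mathematical Olympiad, Problem 3, 2017.

[18] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[19] A. Nagel, E. M. Stein, and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Math.*, vol. 155, 1985.

[20] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS, 2002.

[21] R. M. Murray and S. S. Sastry, "Nonholonomic motion planning: Steering using sinusoids," *IEEE Trans. Autom. Control*, vol. 38, 1993.
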